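# Restricted Gaussianity of Subsampled Fourier Matrices and Uncertainty Quantification without Calibration Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiasing turns an image reconstruction into pixelwise confidence intervals, provided that a remainder term caused by undersampling can be controlled. Hoppe et al. (2024) observed that the histogram of this remainder looks Gaussian. They built intervals on this hypothesis and calibrated the variance on ground-truth images. We prove Gaussianity for random Fourier masks, in a uniform form. With $m\gtrsim\epsilon^{-2}s\log^6N$ of the $N$ frequencies, one mask makes smooth statistics of the remainder Gaussian up to error $\epsilon$, for all effectively $s$-sparse reconstruction errors at once. The image, the estimator and its training may all depend on the mask. Thus the entire distribution of the aliasing is determined at nearly the sample size at which the restricted isometry property determines its energy. We obtain confidence intervals that are computed from a single scan and attain the nominal hit rate on that scan. At a fixed undersampling ratio, the rate of Gaussian approximation is optimal up to logarithms. The hit rate is then correct on regions with many more than $s$ pixels and can collapse on much smaller ones.

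## 1 Introduction

Random undersampling of the Fourier transform produces artifacts that resemble noise. This observation is a founding principle of compressed sensing MRI (Lustig et al., 2007), and it motivates the use of denoisers inside iterative and unrolled reconstruction methods. Its usual rigorous counterpart is the restricted isometry property (RIP), which controls second moments for all sparse vectors simultaneously. Because of this uniformity, the RIP applies to the error of any algorithm, however that error depends on the mask.

Uncertainty quantification (UQ) requires quantiles, which second moments do not determine. The error of a debiased estimator (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) is the sum of a Gaussian noise term and a **remainder**. In Fourier imaging, the remainder is the aliasing of the reconstruction error.

Hoppe et al. (2024) showed that the remainder is often too large to ignore, and they proposed two corrections. The first is distribution-free but conservative, with reported hit rates near 100%. The second gives much shorter intervals but assumes a Gaussian remainder, a hypothesis they support with histograms. Both need ground-truth images. Their sparse regression experiments also show that the Gaussian intervals undercover on the support of the signal.

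This leaves three questions. Why should the remainder be Gaussian for unrelated estimators, including ones trained on the mask in use? Can its variance be found without ground truth? On which sets of pixels can the approximation be trusted? We answer them for random masks and compressible errors. The precise statements begin in Section 3.

**Theorem 1 (Informal Version).** *Keep each of $N$ frequencies independently with probability $m/N\le0.9$. Let $\hat\Sigma$ be the resulting normalized Gram matrix, let $\varphi$ be a smooth test function, and let $g\sim\mathcal{CN}(0,1)$. If $m\ge C\epsilon^{-2}s\log^6N$, then with high probability*

$$
\sup_{\|v\|_2=1,\ \|v\|_1\le\sqrt s}\ \left|\frac1N\sum_{j}\varphi\!\left(\frac{((\hat\Sigma-I)v)_j}{\sqrt{1/m-1/N}}\right)-\mathbb E\varphi(g)\right|\le\epsilon .
$$

For one fixed $v$, this is a central limit theorem of Salem–Zygmund type. The difficulty is the supremum. Concentration for a fixed $v$ gives failure probability only $\exp(-c\epsilon^2m/s)$, so a union bound over a net needs $m\gtrsim s^2$. Proofs of the RIP overcome this obstacle by using the quadratic form of the statistic, which is unavailable here.

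**Contributions.**

1. We prove a **restricted Gaussianity property** for variable-density masks, general error classes and subregions of the image (Theorems 2 and 3). The main step shows that nonlinear statistics of the aliasing have sub-Gaussian increments in the same metric that governs the RIP. The argument also gives a nonlinear counterpart of the chaos bound of Krahmer et al. (2014) for Gaussian vectors (Theorem 7).
2. We derive **confidence intervals that need no calibration data**, with a two-sided bound on the hit rate of each individual scan (Theorem 4). The remainder may be arbitrarily large compared with the noise.
3. We identify the **spatial scale at which the approximation fails**. At a fixed undersampling ratio it is $s$ pixels, up to logarithms, which is the size of the support (Theorem 6).

## 2 Background and Problem Formulation

Pixels $j$ and frequencies $\omega$ range over $\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, with $N=N_1N_2\ge3$. We denote the characters by $\chi_\omega(j)$ and the unitary Fourier transform by $F$, so that $v_j=N^{-1/2}\sum_\omega(Fv)_\omega\chi_\omega(j)$.

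The mask is $\Omega=\{\omega:\delta_\omega=1\}$, where the $\delta_\omega$ are independent Bernoulli variables with means $p_\omega\in(0,1]$. *Uniform sampling* means $p_\omega=p=m/N$. We observe

$$
b_\omega=(Fx)_\omega+\varepsilon_\omega,\qquad\omega\in\Omega .
$$

The noise $\varepsilon\sim\mathcal{CN}(0,\sigma^2I_N)$ is independent of the mask, and $\sigma\ge0$ is known. It is convenient to define $\varepsilon$ at all frequencies and to put $e=F^*\varepsilon$.

Given any reconstruction $\hat x$, the debiased estimator is

$$
\hat x^u=\hat x+F^*\Big(\frac{\delta_\omega}{p_\omega}\big(b_\omega-(F\hat x)_\omega\big)\Big)_\omega . \tag{1}
$$

With the Hermitian operator $\mathcal R=F^*\operatorname{diag}(\delta_\omega/p_\omega-1)F$, its error is

$$
\hat x^u-x=\underbrace{(I+\mathcal R)e}_{W}+\underbrace{\mathcal R(x-\hat x)}_{R}. \tag{2}
$$

For uniform sampling, $\mathcal R=\hat\Sigma-I$, and (2) is the decomposition used by Hoppe et al. (2024) with correction matrix $M=I$.

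Write $\xi_\omega=\delta_\omega-p_\omega$ and $q_\omega=p_\omega(1-p_\omega)$. For $c\in\mathbb C^N$, define

$$
Z_j(c)=\sum_\omega\xi_\omega c_\omega\chi_\omega(j),\qquad \operatorname{sd}(c)^2=\sum_\omega q_\omega|c_\omega|^2=\mathbb E|Z_j(c)|^2 .
$$

Then $\mathcal Rv=Z(c(v))$, where $c_\omega(v)=\mathbb 1_{\{p_\omega<1\}}(Fv)_\omega/(p_\omega\sqrt N)$. We set

$$
\tau(v)=\operatorname{sd}(c(v)),\qquad\mu(v)=\|c(v)\|_\infty .
$$

Given a finite dictionary $\mathcal D\subset\mathbb C^N$, we measure compressibility by

$$
\|v\|_{\mathcal D}=\inf\Big\{\sum_{d\in\mathcal D}|a_d|\,\mu(d):\ v=\sum_{d\in\mathcal D}a_dd\Big\},\qquad\rho(v)=\frac{\|v\|_{\mathcal D}}{\tau(v)},
$$

with $\rho(v)=\infty$ if $\tau(v)=0$. For uniform sampling and the pixel basis,

$$
\tau(v)^2=\frac{1-p}{m}\|v\|_2^2,\qquad\|v\|_{\mathcal D}=\frac{\|v\|_1}{m}. \tag{3}
$$

We call $v\neq0$ *effectively $s$-sparse* if $\|v\|_1\le\sqrt s\|v\|_2$. In the setting of (3), this implies $\rho(v)^2\le s/((1-p)m)$.

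A *region* is a nonempty set $S$ of pixels. A function $\varphi:\mathbb C\cong\mathbb R^2\to\mathbb R$ is *admissible* if it is $C^5$ and its derivatives of orders $1,\dots,5$ have operator norm at most one everywhere. Constants $C$ are absolute, and constants $C_K$ depend only on $K$.

**Related Works.** *Debiased estimators.* Hoppe et al. (2022) treat Fourier designs when the remainder vanishes asymptotically. Limit laws with a non-vanishing remainder are known for Gaussian and rotationally invariant designs (Bellec and Zhang, 2023; Li and Sur, 2023). Universality results reach certain Fourier-type matrices (Dudeja et al., 2024; Gorini et al., 2026). These works cover proportional regimes that we do not. They concern specified algorithms, however, and are not uniform over signals and estimators adapted to the design. Millard et al. (2020) give empirical evidence for Gaussian aliasing under variable-density sampling, and the variance estimator we use is essentially theirs.

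*Uniform results for structured matrices.* The Fourier RIP goes back to Candès and Tao (2006) and was sharpened by Rudelson and Vershynin (2008) and Haviv and Regev (2017), among others. Krahmer et al. (2014) bound general suprema of quadratic chaos. We use the entropy estimates from this literature.

*Gaussian empirical distributions.* Salem and Zygmund (1954) treat a fixed coefficient sequence. Bartl and Mendelson (2025) obtain uniform results for matrices with independent Gaussian rows. The closest precursor is Cherapanamjeri and Nelson (2022). They prove uniform convergence of Lipschitz statistics over the whole sphere for a stack of polylogarithmically many independent Hadamard transforms with Gaussian multipliers. The idea of exposing multipliers in groups of comparable coefficient size is present in their work. Their embedding uses more random variables than dimensions, whereas we have a single Bernoulli mask and must exploit sparsity in the conjugate domain. Our new ingredient is the increment bound of Lemma 9.

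*UQ in imaging.* Conformal pixelwise intervals use paired data (Angelopoulos et al., 2022). The self-supervised method of Aldridge et al. (2026) concerns image-level error. Coverage averaged over locations is a classical notion (Nychka, 1988). Uniform control of every coordinate is more expensive: for Gaussian designs, Chen et al. (2026) show that it requires order $s^2$ measurements when signal and noise may depend on the design.

## 3 The Restricted Gaussianity Property

Let $\gamma_2$ denote Talagrand's chaining functional. It is bounded by a constant times Dudley's entropy integral.

**Theorem 2.** *Let $\mathcal C\subset\{c:\operatorname{sd}(c)=1\}$ be bounded, let $S$ be a region, and let $\varphi_j$, $j\in S$, be admissible. For every $r\ge2$,*

$$
\left\|\sup_{c\in\mathcal C}\Big|\frac1{|S|}\sum_{j\in S}\big(\varphi_j(Z_j(c))-\mathbb E\varphi_j(g)\big)\Big|\right\|_{L^r}
\le C\log N\sqrt{\frac N{|S|}}\Big(\gamma_2(\mathcal C,\|\cdot\|_\infty)+\sqrt r\sup_{c\in\mathcal C}\|c\|_\infty\Big).
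$$

For compressible vectors, the right-hand side can be made explicit.

**Theorem 3.** *Let $K\ge1$ and $|\mathcal D|\le N^K$. Fix a region $S$ and admissible functions $\varphi_j$. With probability at least $1-N^{-K}$ over the mask, every $v$ with $\rho(v)\le1$ satisfies*

$$
\left|\frac1{|S|}\sum_{j\in S}\left(\varphi_j\Big(\frac{(\mathcal Rv)_j}{\tau(v)}\Big)-\mathbb E\varphi_j(g)\right)\right|\le C_K\log^3N\,\sqrt{\frac N{|S|}}\ \rho(v). \tag{4}
$$

All proofs are in Appendix B. Theorem 1 follows from (3) and (4). By a union bound, one mask serves polynomially many regions and test functions.

Since (4) holds for all $v$, we may substitute $v=x-\hat x$ for any estimator. Suppose that $x$ is $s$-sparse. The LASSO error is then effectively $16s$-sparse whenever the usual cone condition holds. A network whose last layer keeps $s$ entries has a $2s$-sparse error, regardless of its depth, weights or accuracy. No stability assumption or sample splitting is needed. Wavelet sparsity is discussed in Appendix A.

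## 4 Confidence Intervals without Calibration Data

A centered circular Gaussian law has one parameter, and this parameter can be estimated from the residual of the scan itself.

> **Algorithm 1: Confidence regions from one scan**
>
> **Input:** data $b$, mask $\Omega$, probabilities $p_\omega$, noise level $\sigma$, reconstruction $\hat x$, level $\alpha$.
>
> 1. Compute $\hat x^u$ by (1).
> 2. Compute $\displaystyle\hat\tau^2=\frac1N\sum_{\omega\in\Omega}\frac{1-p_\omega}{p_\omega^2}\,|b_\omega-(F\hat x)_\omega|^2$.
>
> **Output:** the discs $C_j(\alpha)=\{u\in\mathbb C:|u-\hat x^u_j|^2\le(\sigma^2+\hat\tau^2)\log(1/\alpha)\}$.

The *hit rate* on a region is $h_S(\alpha)=|S|^{-1}\#\{j\in S:x_j\in C_j(\alpha)\}$.

**Theorem 4.** *Let $K\ge1$. Fix a dictionary $\mathcal D$ and a family $\mathcal S$ of regions, each of size at most $N^K$, and a vector $z\in\mathbb C^N$. With probability at least $1-N^{-K}$ over mask and noise, the following holds for all $x,\hat x\in\mathbb C^N$, all $S\in\mathcal S$ and all $\alpha\in(0,1)$:*

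$$
|h_S(\alpha)-(1-\alpha)|\le C_K\left(\log^3N\sqrt{\frac N{|S|}}\ \rho_*\right)^{1/6},\qquad
\rho_*=\frac{\|x-z-\hat x\|_{\mathcal D}+\mu(z+e)}{\tau(x+e-\hat x)} .
$$

The vector $z$ represents an incompressible part of the image, such as fine texture. It must not depend on the mask, and it contributes to the numerator only through its largest weighted Fourier coefficient. The family $\mathcal S$ may contain all rectangles and discs, so a region of interest may be chosen after viewing the scan.

**Corollary 5.** *Assume uniform sampling with $p\le0.9$, let $K$ and $\mathcal S$ be as above, and put*

$$
\epsilon(n)=C_K\left(\frac{(s+\log N)\,N\log^6N}{m\,n}\right)^{1/12}.
$$

*(a) With probability at least $1-N^{-K}$, we have $|h_S(\alpha)-(1-\alpha)|\le\epsilon(|S|)$ for all $S\in\mathcal S$, all $\alpha$, and all $x,\hat x$ whose difference is effectively $s$-sparse.*

*(b) Every mask outside a set of probability $N^{-K}$ has the following property. Let $x$ have any shift-invariant distribution and be independent of the noise. Let the estimator be shift-equivariant, with an error that is effectively $s$-sparse with probability at least $1-\pi$. Then, at every pixel $j$,*

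$$
\big|\mathbb P(x_j\in C_j(\alpha)\mid\Omega)-(1-\alpha)\big|\le\epsilon(N)+\pi .
$$

In this setting, $\sigma^2+\hat\tau^2$ is close to $\sigma^2/p+\tau(x-\hat x)^2$. Algorithm 1 therefore recovers the Gaussian-adjusted radius of Hoppe et al. (2024), with the variance of the present image in place of a population average. Their derivation adds the covariances of $W$ and $R$, although both terms depend on the same noise. Theorem 4 accounts for this dependence.

## 5 Sharpness and the Role of the Support

**Theorem 6.** *Assume uniform sampling with $0.1\le p\le0.9$, and let $1\le s\le N$.*

*(a) For every mask and every region $S$, there is an $s$-sparse $v\ne0$ with*

$$
\frac1{|S|}\sum_{j\in S}\operatorname{Re}\frac{(\mathcal Rv)_j}{\tau(v)}\ge\frac13\sqrt{\frac s{|S|}} .
$$

*(b) Let $\sigma=0$. For every mask and every region $S$, there is an $s$-sparse error $x-\hat x$ for which $h_S(\alpha)\le C(1+\log(1/\alpha))\,|S|/s$ for all $\alpha$.*

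*(c) Let $\sigma=0$ and $x=\mathbb 1_T$ with $|T|=s$. Let $\hat x$ be the zero-filled reconstruction $(I+\mathcal R)x$, set to zero outside $T$. Then the mean of the remainder over $T$ equals $-\beta\,\tau(x-\hat x)$, where $\beta\ge0$ and $\mathbb E\beta^2=1$.*

The function $\operatorname{Re}$ is admissible, so part (a) matches (4) up to the factor $\log^3N$. Part (b) and Corollary 5 place the threshold for a uniformly correct hit rate between $|S|\asymp s$ and $|S|\asymp(s+\log N)\log^6N$.

Part (c) shows that failure at this scale needs no adversary. One thresholding step that finds the correct support already leaves a one-signed bias there, of one standard deviation in mean square. The bias does not decrease as $m/s$ grows. A Gaussian histogram over the image is thus compatible with a systematic error on the support.

## 6 Final Remarks

One random Fourier mask makes the aliasing of every sufficiently compressible error approximately Gaussian. This justifies Gaussian-adjusted intervals on large regions and removes their need for ground-truth calibration.

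The results have limits. Frequencies are selected independently, so radial and line masks are not covered. The mask-dependent part of the error must be compressible, which may require thresholding a network's output and excludes sparsity proportional to $m$. Some restriction is necessary: there is always a vector $v\ne0$ with at most $|\Omega|+1$ nonzero entries whose measurements vanish, and its remainder $-v$ is equally sparse. Outside the shift-invariant setting, coverage is an average over a region. Finally, we do not expect the logarithmic powers or the exponent $1/6$ to be optimal. The latter comes from smoothing an indicator function.

## Appendix A. Further Discussion of the Main Result

**Variable density and wavelets.** Partition the frequencies into bands $\Lambda_k$, and sample band $k$ with probability $p_k\in(0,1/2]\cup\{1\}$. Let $\mathcal D$ be an orthonormal basis in which each Fourier transform is supported on one band and has constant modulus there, as for Shannon wavelets. Suppose that the component $v_k$ of $v$ in band $k$ has $s_k$ nonzero coefficients. With sums over the bands with $p_k<1$,

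$$
\|v\|_{\mathcal D}\le\sum_k\frac{\sqrt{s_k}\,\|v_k\|_2}{p_k\sqrt{N|\Lambda_k|}},\qquad\tau(v)^2\ge\sum_k\frac{\|v_k\|_2^2}{2p_kN}.
$$

If $\tau(v)>0$, Cauchy–Schwarz gives $\rho(v)^2\le2\sum_ks_k/m_k$, where $m_k=p_k|\Lambda_k|$. Fully sampled bands need no sparsity.

**Neighboring pixels.** Convolution commutes with $\mathcal R$. If $v$ is $s$-sparse and a filter $a$ has $d$ taps, then $a*\mathcal Rv=\mathcal R(a*v)$ is the aliasing of a $ds$-sparse vector. Theorem 3 therefore covers all such linear combinations of pixels on the same event.

**Nonlinear chaos.** For Gaussian randomness, the argument needs no Fourier structure.

**Theorem 7.** *Let $\mathcal B$ be a set of real $n\times N$ matrices whose rows have unit norm, and let $\zeta\sim\mathcal N(0,I_N)$. Suppose that $\varphi_j:\mathbb R\to\mathbb R$ satisfy $|\varphi_j^{(k)}|\le1$ for $k=1,2,3$. With $\|\cdot\|$ the operator norm, for every $r\ge2$,*

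$$
\left\|\sup_{B\in\mathcal B}\Big|\frac1n\sum_{j=1}^n\big(\varphi_j((B\zeta)_j)-\mathbb E\varphi_j(\zeta_1)\big)\Big|\right\|_{L^r}
\le\frac{C\log(2n)}{\sqrt n}\Big(\gamma_2(\mathcal B,\|\cdot\|)+\sqrt r\sup_{B\in\mathcal B}\|B\|\Big).
$$

For an application, fix any $S\subset\mathbb Z_N$ of size $n$. Let $B_v\zeta=(v*\zeta)_S$ for real, effectively $s$-sparse unit vectors $v$. The map $v\mapsto B_v$ is linear and $\|B_v\|\le\sqrt N\|Fv\|_\infty$, so the entropy calculation leading to (12) gives $\gamma_2\le C\sqrt s\log^2N$.

The function $\sqrt{u^2+h^2}$ is within $h$ of $|u|$, and its first three derivatives are $O(h^{-2})$ for $h\le1$. Optimizing $h$ shows that, for $n\ge s\log^6N$, with probability at least $1-1/N$,

$$
\sup_v\Big|\frac1n\|(v*\zeta)_S\|_1-\sqrt{2/\pi}\Big|\le C\Big(\frac{s\log^6N}{n}\Big)^{1/6}.
$$

This is the $\ell_1/\ell_2$ restricted isometry property used in one-bit compressed sensing. Dirksen et al. (2020) proved it with fewer measurements, but for randomly chosen rows and small sparsity.

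## Appendix B. Proofs

### B.1 Tools

We use the following known inequalities for $r\ge2$.

**(T1)** Let $G$ be a function of the selectors, and let $D_\omega G$ be its change when $\delta_\omega$ is switched. Then

$$
\|G-\mathbb EG\|_{L^r}\le C\sqrt r\,\Big\|\Big(\sum_\omega|\xi_\omega|(D_\omega G)^2\Big)^{1/2}\Big\|_{L^r}.
$$

This is Theorem 2 of Boucheron et al. (2005), since resampling $\delta_\omega$ changes it with probability $|\xi_\omega|$.

**(T2)** A nonnegative, convex, $\ell$-Lipschitz function $G$ of $\xi$ satisfies $\|G\|_{L^r}\le\mathbb EG+C\ell\sqrt r$, by convex concentration. A sum $M$ of independent $[0,1]$-valued variables satisfies $\|M\|_{L^r}\le C(\mathbb EM+r)$, by Bernstein's inequality.

**(T3)** Let $(X_c)$ be indexed by a bounded subset $\mathcal C$ of a normed space. Suppose that $\|X_c-X_{\tilde c}\|_{L^r}\le D\sqrt r\|c-\tilde c\|$ and $\|X_c\|_{L^r}\le D\sqrt r\|c\|$ for all $r\ge2$. Then (Dirksen, 2015, Theorem 3.2)

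$$
\Big\|\sup_{c\in\mathcal C}|X_c|\Big\|_{L^r}\le CD\Big(\gamma_2(\mathcal C,\|\cdot\|)+\sqrt r\sup_{c\in\mathcal C}\|c\|\Big).
$$

Put $\kappa=\sqrt{N/|S|}$ and $\langle u,w\rangle_S=|S|^{-1}\sum_{j\in S}u_j\bar w_j$, with associated norm $\|\cdot\|_S$. Parseval's identity gives

$$
\sum_\omega|\langle\chi_\omega,w\rangle_S|^2=\kappa^2\|w\|_S^2,\qquad
\Big\|\sum_\omega t_\omega\chi_\omega\Big\|_S\le\kappa\|t\|_2,\qquad
\Big\|\sum_\omega t_\omega\chi_\omega^2\Big\|_S\le2\kappa\|t\|_2. \tag{5}
$$

The last bound uses that $\omega\mapsto2\omega$ is at most four-to-one. Finally, write

$$
f(c)=\frac1{|S|}\sum_{j\in S}\varphi_j(Z_j(c)),\qquad X_c=f(c)-\mathbb Ef(c).
$$

### B.2 The increment bound

In this subsection, $\operatorname{sd}(c)=\operatorname{sd}(\tilde c)=1$, $\eta=\|c-\tilde c\|_\infty$, and $a_\omega=\max(|c_\omega|,|\tilde c_\omega|)$. In particular, $\sum_\omega q_\omega a_\omega^2\le2$.

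**Lemma 8.** *Fix a pixel $j$ and a set $L$ of frequencies. Put $U=Z_j(c\mathbb 1_L)$ and $\tilde U=Z_j(\tilde c\mathbb 1_L)$. If the second and third derivatives of $\psi:\mathbb C\to\mathbb R$ have norm at most one, then*

$$
|\mathbb E\psi(U)-\mathbb E\psi(\tilde U)|\le C\Big(\big|\mathbb E|U|^2-\mathbb E|\tilde U|^2\big|+\big|\mathbb EU^2-\mathbb E\tilde U^2\big|+\eta\Big).
$$

*Proof.* Let $u_\omega=c_\omega\chi_\omega(j)$ and $\tilde u_\omega=\tilde c_\omega\chi_\omega(j)$. Form $U^t$ from $U$ by replacing each $u_\omega$ with $\tilde u_\omega$ independently with probability $t$. Let $U^t_{-\omega}$ omit the term indexed by $\omega$. Then

$$
\frac d{dt}\mathbb E\psi(U^t)=\sum_{\omega\in L}\mathbb E\big[\psi(U^t_{-\omega}+\xi_\omega\tilde u_\omega)-\psi(U^t_{-\omega}+\xi_\omega u_\omega)\big].
$$

Expand to second order at $U^t_{-\omega}$. The linear terms have mean zero. The Taylor remainder, as a function of the displacement $h$, has gradient of norm at most $|h|^2/2$. The two remainders therefore differ by at most $|\xi_\omega|^3a_\omega^2\eta/2$, and $\mathbb E|\xi_\omega|^3\le q_\omega$.

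The quadratic terms contribute

$$
\tfrac12q_\omega\,\mathbb E\nabla^2\psi(U^t_{-\omega})[\tilde u_\omega-u_\omega,\ \tilde u_\omega+u_\omega].
$$

Replacing $U^t_{-\omega}$ with $U^t$ changes this by at most $q_\omega a_\omega^2\eta$. Summing over $\omega$ gives

$$
\frac d{dt}\mathbb E\psi(U^t)=\tfrac12\big\langle\mathbb E\nabla^2\psi(U^t),\ \operatorname{Cov}\tilde U-\operatorname{Cov}U\big\rangle+O(\eta).
$$

The real $2\times2$ covariance matrix of $U$ is a linear function of $\mathbb E|U|^2$ and $\mathbb EU^2$. Integrating over $t\in[0,1]$ proves the claim. ∎

**Lemma 9.** *For every $r\ge2$, we have $\|X_c-X_{\tilde c}\|_{L^r}\le C\kappa\log N\,\sqrt r\,\eta$.*

A direct gradient estimate involves the product of the largest coefficient and the full difference $Z(c)-Z(\tilde c)$, which is too large. We instead expose the frequencies in order of decreasing coefficient size. Coefficients of size $\lambda$ then interact only with the part of the difference already exposed, which has size $\eta/\lambda$.

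*Proof.* Set $\lambda_i=2^{-i}/(\kappa\sqrt r)$, and let $I\ge0$ be the first index with $\lambda_I\le N^{-1/2}$. Then $I\le C\log N$. Let $H_i=\{\omega:a_\omega>\lambda_i\}$ for $i<I$, and let $H_I$ contain all frequencies. We have

$$
\sum_{\omega\in H_i}q_\omega\le\frac2{\lambda_i^2}\quad(0\le i\le I),\qquad
a_\omega\le2\lambda_i\ \text{ on }H_i\setminus H_{i-1}\quad(1\le i\le I). \tag{6}
$$

With $G_i=\mathbb E[f(c)-f(\tilde c)\mid\delta_\omega,\ \omega\in H_i]$,

$$
X_c-X_{\tilde c}=(G_0-\mathbb EG_0)+\sum_{i=1}^I(G_i-G_{i-1}). \tag{7}
$$

It suffices to bound each term in $L^r$ by $C\kappa\sqrt r\,\eta$.

*Step 1: the conditional expectations.* Fix $i$, and write $H=H_i$ and $\lambda=\lambda_i$. Define

$$
Y=Z(c\mathbb 1_H),\qquad U=Z(c\mathbb 1_{H^c}),\qquad\psi_j(u)=\mathbb E\varphi_j(u+U_j),
$$

and define $\tilde Y,\tilde U,\tilde\psi_j$ in the same way from $\tilde c$. The functions $\psi_j,\tilde\psi_j$ are deterministic and admissible, and

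$$
G_i=\frac1{|S|}\sum_{j\in S}\big(\psi_j(Y_j)-\tilde\psi_j(\tilde Y_j)\big).
$$

Put

$$
\beta_j=\max_{0\le k\le2}\ \sup_u\|\nabla^k\psi_j(u)-\nabla^k\tilde\psi_j(u)\|,\qquad E_i=\|Y-\tilde Y\|_S+\|\beta\|_S .
$$

We claim that

$$
\|E_i\|_{L^{2r}}\le C\eta/\lambda. \tag{8}
$$

By (6), $\mathbb E\|Y-\tilde Y\|_S\le\operatorname{sd}((c-\tilde c)\mathbb 1_H)\le\sqrt2\,\eta/\lambda$. By (5), $\|Y-\tilde Y\|_S$ is a convex $\kappa\eta$-Lipschitz function of $\xi$. Since $\kappa\sqrt r\le1/\lambda$, (T2) gives the required bound for this term.

For $\beta$, we use that $c$ and $\tilde c$ have the same total variance. Hence

$$
\big|\mathbb E|U_j|^2-\mathbb E|\tilde U_j|^2\big|=\big|\operatorname{sd}(c\mathbb 1_H)^2-\operatorname{sd}(\tilde c\mathbb 1_H)^2\big|\le2\sqrt2\,\eta/\lambda .
$$

Also, $\mathbb EU_j^2=\sum_{\omega\notin H}q_\omega c_\omega^2\chi_\omega(j)^2$. By (5) and $q_\omega\le1/4$,

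$$
\big\|(\mathbb EU_j^2-\mathbb E\tilde U_j^2)_j\big\|_S\le2\kappa\eta\Big(\sum_\omega q_\omega^2|c_\omega+\tilde c_\omega|^2\Big)^{1/2}\le2\kappa\eta .
$$

Apply Lemma 8 to $\varphi_j(u+\cdot)$ and to its first and second directional derivatives. This gives $\|\beta\|_S\le C(\eta/\lambda+\kappa\eta)\le C\eta/\lambda$, which proves (8).

*Step 2: the largest coefficients.* We have $|G_0|\le E_0$. Thus (8) gives $\|G_0-\mathbb EG_0\|_{L^r}\le C\eta/\lambda_0=C\kappa\sqrt r\,\eta$.

*Step 3: the remaining groups.* Let $i\ge1$ and $\Lambda=H_i\setminus H_{i-1}$. Switching $\delta_\omega$ for $\omega\in\Lambda$ adds $\pm u_j=\pm c_\omega\chi_\omega(j)$ to $Y_j$ and $\pm\tilde u_j=\pm\tilde c_\omega\chi_\omega(j)$ to $\tilde Y_j$. By Taylor's formula, $D_\omega G_i=\pm L_\omega+Q_\omega$, with linear part $L_\omega$ and remainder $Q_\omega$.

Regard $\Gamma_j=\nabla\psi_j(Y_j)$ and $\tilde\Gamma_j=\nabla\tilde\psi_j(\tilde Y_j)$ as complex numbers. Then

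$$
L_\omega=\operatorname{Re}\Big((c_\omega-\tilde c_\omega)\langle\chi_\omega,\Gamma\rangle_S+\tilde c_\omega\langle\chi_\omega,\Gamma-\tilde\Gamma\rangle_S\Big).
$$

Here $\|\Gamma\|_S\le1$ and $\|\Gamma-\tilde\Gamma\|_S\le E_i$. By (5) and (6),

$$
\Big(\sum_{\omega\in\Lambda}L_\omega^2\Big)^{1/2}\le\kappa(\eta+2\lambda E_i). \tag{9}
$$

The remainder is

$$
Q_\omega=\int_0^1\frac{1-t}{|S|}\sum_{j\in S}\Big(\nabla^2\psi_j(Y_j\pm tu_j)[u_j,u_j]-\nabla^2\tilde\psi_j(\tilde Y_j\pm t\tilde u_j)[\tilde u_j,\tilde u_j]\Big)\,dt .
$$

The two Hessians have norm at most one and differ by at most $|Y_j-\tilde Y_j|+\eta+\beta_j$. Since $a_\omega\le2\lambda\le2$,

$$
|Q_\omega|\le2a_\omega\eta+a_\omega^2(E_i+\eta)\le C\lambda(\eta+\lambda E_i). \tag{10}
$$

Let $M=\sum_{\omega\in\Lambda}|\xi_\omega|$. Its mean is $2\sum_{\omega\in\Lambda}q_\omega\le4\lambda^{-2}$, and $r\le\lambda^{-2}$. Hence $\|M\|_{L^r}\le C\lambda^{-2}$ by (T2). Combining (9) and (10),

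$$
\Big(\sum_{\omega\in\Lambda}|\xi_\omega|(D_\omega G_i)^2\Big)^{1/2}\le C(\kappa+\lambda\sqrt M)(\eta+\lambda E_i).
$$

By Cauchy–Schwarz and (8), the right side has $L^r$ norm at most $C\kappa\eta$. Apply (T1) conditionally on the selectors in $H_{i-1}$, and integrate the $r$-th power. We obtain $\|G_i-G_{i-1}\|_{L^r}\le C\kappa\sqrt r\,\eta$. Summing in (7) finishes the proof. ∎

### B.3 Proof of Theorem 2

Fix $c\in\mathcal C$ and put $\Delta=\|c\|_\infty$. We first show that

$$
\|X_c\|_{L^r}\le C\kappa\sqrt r\,\Delta. \tag{11}
$$

Suppose that $r\Delta^2>1$. We have $|f(c)-f(0)|\le\|Z(c)\|_S$, and the right side has $L^r$ norm at most $1+C\kappa\Delta\sqrt r$ by (T2). This gives (11).

Suppose that $r\Delta^2\le1$. Expand $D_\omega f(c)$ as in Step 3. The linear parts have Euclidean norm at most $\kappa\Delta$, and each remainder is at most $|c_\omega|^2/2$. The sum $M=\sum_\omega|\xi_\omega||c_\omega|^2/\Delta^2$ has mean $2\Delta^{-2}$, so $\|M\|_{L^r}\le C\Delta^{-2}$. Since $\sum_\omega|\xi_\omega||c_\omega|^4\le\Delta^4M$, (T1) gives (11).

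Next we bound the bias. Lindeberg's argument replaces $Z_j(c)$ by a Gaussian vector with the same covariance, at a cost of $C\sum_\omega q_\omega|c_\omega|^3\le C\Delta$. This covariance differs from that of $g$ by $O(|\mathbb EZ_j(c)^2|)$, and Gaussian interpolation bounds the resulting change in $\mathbb E\varphi_j$ by the same order. By (5),

$$
\big\|(\mathbb EZ_j(c)^2)_j\big\|_S\le2\kappa\Big(\sum_\omega q_\omega^2|c_\omega|^4\Big)^{1/2}\le\kappa\Delta .
$$

Thus $\mathbb Ef(c)$ is within $C\kappa\Delta$ of $|S|^{-1}\sum_{j\in S}\mathbb E\varphi_j(g)$. The theorem now follows from Lemma 9, (11) and (T3). ∎

### B.4 Proof of Theorem 3

Let $\mathcal C_t=\{c(v)/\tau(v):\rho(v)\le t\}$. This set lies in $t$ times the absolutely convex hull of the vectors $c(d)/\mu(d)$ with $\mu(d)>0$. Each of these has supremum norm one.

We use Maurey's empirical method. Up to a factor $\sqrt2$, a point of the hull is a convex combination of zero and these vectors multiplied by $\pm1,\pm\mathrm i$. Sample $k$ terms independently according to the weights. By Hoeffding's inequality, their average has expected supremum error at most $C\sqrt{\log N/k}$. There are at most $(4|\mathcal D|+1)^k$ such averages. Together with the volumetric bound, this gives

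$$
\log\mathcal N(\mathcal C_t,\|\cdot\|_\infty,u)\le\min\Big\{C_K\frac{t^2}{u^2}\log^2N,\ \ 2N\log\Big(1+\frac{2t}u\Big)\Big\},\qquad0<u\le2t .
$$

Splitting Dudley's integral at $t/\sqrt N$ yields

$$
\gamma_2(\mathcal C_t,\|\cdot\|_\infty)\le C_Kt\log^2N,\qquad\sup_{c\in\mathcal C_t}\|c\|_\infty\le t. \tag{12}
$$

Since $\|v\|_{\mathcal D}\ge\mu(v)$ and $\tau(v)^2\le N\mu(v)^2/4$, every $v$ satisfies

$$
\rho(v)\ge2/\sqrt N. \tag{13}
$$

Apply Theorem 2 and Markov's inequality, with $r=C_K\log N$, to the $O(\log N)$ dyadic values $t\in[N^{-1/2},1]$. For a given $v$, choose the value with $t/2<\rho(v)\le t$. This proves (4). ∎

### B.5 Proof of Theorem 4

Put $y=x+e-\hat x$. By (2) and the definition of $b$,

$$
\hat x^u-x=e+\mathcal Ry,\qquad\hat\tau^2=\sum_\omega\delta_\omega(1-p_\omega)|c_\omega(y)|^2 .
$$

Condition on the noise, and add the single vector $z+e$ to the dictionary. For the enlarged dictionary, $\rho(y)\le\rho_*$ for all $x$ and $\hat x$.

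Let $\theta=\kappa\rho_*\log^3N$. By (13), $\theta\ge\log^3N/\sqrt{|S|}$. The assertion is trivial unless $\theta$ is below a small constant depending on $K$. We may therefore assume that $\rho(y)\le1$ and that $N$ is large.

*Step 1: the variance.* We follow Rudelson and Vershynin (2008). Let

$$
T_t=\sup_{c\in\mathcal C_t}\Big|\sum_\omega\delta_\omega(1-p_\omega)|c_\omega|^2-1\Big|.
$$

Symmetrize the sum with independent signs. Conditionally on the mask, the resulting process satisfies the assumptions of (T3) with $D=C\sqrt{1+T_t}$. Indeed,

$$
\sum_\omega\delta_\omega(1-p_\omega)^2\big(|c_\omega|^2-|\tilde c_\omega|^2\big)^2\le4(1+T_t)\|c-\tilde c\|_\infty^2,
$$

and the same bound holds with $\tilde c=0$.

For $r=C_K\log N$, (12) gives $\|T_t\|_{L^r}\le a\sqrt{1+\|T_t\|_{L^r}}$ with $a=C_Kt\log^2N$. Hence $\|T_t\|_{L^r}\le a+a^2$. Markov's inequality and a union bound over dyadic $t$ show that, with probability at least $1-N^{-K}/2$, all $y$ under consideration satisfy

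$$
\big|\hat\tau^2/\tau(y)^2-1\big|\le C_K\theta. \tag{14}
$$

*Step 2: the histogram.* Write $e_j=\sigma g_j$ with independent $g_j\sim\mathcal{CN}(0,1)$. Put $V=\mathcal Ry/\tau(y)$ and $\nu^2=\sigma^2+\tau(y)^2$. For an angle $\vartheta\in[0,\pi/2]$ depending on $y$,

$$
(\hat x_j^u-x_j)/\nu=g_j\cos\vartheta+V_j\sin\vartheta. \tag{15}
$$

Fix a smooth nonincreasing function $\phi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Consider the test functions

$$
\varphi_j(u)=\phi\left(\frac{|g_j\cos\vartheta'+u\sin\vartheta'|-t}{h}\right).
$$

Here $\vartheta'\in N^{-3}\mathbb Z\cap[0,\pi/2]$, the width $h\in[1/N,1]$ is dyadic, and $t\le N$ is a positive multiple of $h$. There are polynomially many choices of these parameters and of $S$. Each $h^5\varphi_j/C$ is admissible.

With probability at least $1-N^{-K}/2$, the following statements hold for all choices.

- By Theorem 3, applied conditionally on the noise, the average of $\varphi_j(V_j)$ over $S$ is within $C_K\theta h^{-5}$ of the average of $\mathbb E_g\varphi_j(g)$.
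- By Hoeffding's inequality for the $g_j$, the latter average is within $C_K\sqrt{\log N/|S|}\le C_K\theta$ of $\mathbb E\phi((|g|-t)/h)$.
- We have $\max_j|g_j|\le N$.

Since $|V_j|\le N\rho(y)\le N$, rounding $\vartheta$ to the grid changes (15) by at most $2N^{-2}\le h$. The indicator of any centered disc can therefore be bounded above and below by test functions whose radii differ from its own by $O(h)$. For radii beyond the ends of the grid, we use the trivial bounds zero and one together with monotonicity.

The variable $|g|$ has distribution function $1-\exp(-t^2)$ and a bounded density. Taking $h\asymp\theta^{1/6}$, we conclude that

$$
\sup_{t\ge0}\left|\frac{\#\{j\in S:|\hat x^u_j-x_j|\le t\nu\}}{|S|}-\big(1-\exp(-t^2)\big)\right|\le C_K(h+\theta h^{-5})\le C_K\theta^{1/6}. \tag{16}
$$

*Step 3: the radius.* By (14), the radius in Algorithm 1 equals $t\nu$ with $t^2=(1+O_K(\theta))\log(1/\alpha)$. Since $u\exp(-u/2)$ is bounded on $[0,\infty)$, we have $\exp(-t^2)=\alpha+O_K(\theta)$ uniformly in $\alpha$. Substituting into (16) proves the theorem. ∎

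### B.6 Proof of Corollary 5

Use $z=0$ and the pixel basis. With probability at least $1-N^{-K}/2$,

$$
\max(\|e\|_\infty,\|\varepsilon\|_\infty)\le C_K\sqrt{\log N/N}\,\|e\|_2 .
$$

The claim is trivial unless $s\log N/N$ is small. In that case, every effectively $s$-sparse $v$ satisfies

$$
2|\langle v,e\rangle|\le2\sqrt s\,\|v\|_2\|e\|_\infty\le\|v\|_2\|e\|_2 .
$$

Hence $\|v+e\|_2^2\ge(\|v\|_2^2+\|e\|_2^2)/2$. Moreover, $\mu(e)=\sqrt N\|\varepsilon\|_\infty/m$. By (3), $\rho_*\le C_K\sqrt{(s+\log N)/m}$. Theorem 4, applied with $K+1$, proves (a).

For (b), apply (a) to the whole image with $2K$ in place of $K$. By Markov's inequality, all masks outside a set of probability $N^{-K}$ have conditional failure probability at most $N^{-K}$. For such a mask, the expected hit rate is within $\epsilon(N)+\pi$ of $1-\alpha$, after enlarging $C_K$.

The noise $e$ is shift-invariant in law, $\mathcal R$ commutes with shifts, and $\hat\tau$ is unchanged by them. All pixels therefore have the same coverage probability, which equals the expected hit rate. ∎

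### B.7 Proof of Theorem 6

The eigenvalues of $\mathcal R$ lie in $\{-1,(1-p)/p\}$. In particular, $\|\mathcal R\|\le9$ and $\|\mathcal R^{-1}\|\le9$.

(a) Let $v$ keep the $s$ largest entries of $\mathcal R\mathbb 1_S$. Then

$$
\sum_{j\in S}(\mathcal Rv)_j=\langle v,\mathcal R\mathbb 1_S\rangle=\|v\|_2^2,\qquad
\|v\|_2\ge\sqrt{\frac{s|S|}N}\,\min\Big(1,\frac{1-p}p\Big).
$$

By (3), the standardized mean is at least $\sqrt{s/|S|}\,\min\big(\frac p{1-p},\frac{1-p}p\big)^{1/2}\ge\frac13\sqrt{s/|S|}$.

(b) Let $u=\mathcal R^{-1}\mathbb 1_S$, so that $\|u\|_2^2\le81|S|$. Draw $s$ independent pixels from the distribution $\pi_k=\frac12(1/N+|u_k|^2/\|u\|_2^2)$. Let $v$ be the average of the corresponding vectors $(u_k/\pi_k)\mathbb 1_{\{k\}}$. Then $v$ is $s$-sparse, $\mathbb Ev=u$, and

$$
\mathbb E\|v\|_2^2\le\frac{3N\|u\|_2^2}s,\qquad
\mathbb E\|\mathcal Rv-1\|_S^2\le\frac{2\|u\|_2^2}{s|S|}\sum_{j\in S}\sum_k|\mathcal R_{jk}|^2\le\frac{C|S|}s .
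$$

Some realization therefore satisfies $\tau(v)^2+\|\mathcal Rv-1\|_S^2\le C|S|/s$. Take $x-\hat x=v$.

Since $\hat\tau^2\le\tau(v)^2/p$, the squared radius is at most $C\log(1/\alpha)|S|/s$. If the radius exceeds $1/2$, the claimed bound is trivial. Otherwise every covered pixel satisfies $|(\mathcal Rv)_j-1|\ge1/2$, so the hit rate is at most $4\|\mathcal Rv-1\|_S^2$.

(c) The error is $v=-\mathbb 1_T\cdot\mathcal Rx$, so

$$
\sum_{j\in T}(\mathcal Rv)_j=\langle v,\mathcal Rx\rangle=-\|v\|_2^2 .
$$

The stated identity holds with $\beta=\|v\|_2\sqrt m/(s\sqrt{1-p})$. Finally, $\mathbb E\|v\|_2^2=s\,\tau(x)^2=s^2(1-p)/m$, which gives $\mathbb E\beta^2=1$. ∎

### B.8 Proof of Theorem 7

We repeat Lemma 9 with spectral subspaces in place of sets of frequencies. Let $S=\{1,\dots,n\}$ and $f(B)=n^{-1}\sum_j\varphi_j((B\zeta)_j)$. Fix $B,\tilde B\in\mathcal B$, and put

$$
\eta=\frac{\|B-\tilde B\|}{\sqrt n},\qquad T=\frac{B^\top B+\tilde B^\top\tilde B}{n},\qquad\lambda_i=\frac{2^{-i}}{\sqrt r}.
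$$

Let $I\ge0$ be the first index with $\lambda_I\le n^{-1/2}$. For $i<I$, let $P_i$ project onto the eigenspaces of $T$ with eigenvalues greater than $\lambda_i^2$. Let $P_I$ project onto the range of $T$. Since $\operatorname{tr}T=2$ and $\operatorname{rank}T\le2n$, we have $\operatorname{rank}P_i\le2\lambda_i^{-2}$ for all $i$.

Define $G_i=\mathbb E[f(B)-f(\tilde B)\mid P_i\zeta]$. It has the form in Step 1 of Lemma 9, with $Y=BP_i\zeta$. The function $\psi_j$ is the Gaussian smoothing of $\varphi_j$ with variance $1-\|P_iB_j\|_2^2$, where $B_j$ is the $j$-th row.

The two smoothing variances differ by at most $2\|P_i(B_j-\tilde B_j)\|_2$. By the heat equation, $\psi_j-\tilde\psi_j$ and its first derivative are bounded by $\beta_j=\|P_i(B_j-\tilde B_j)\|_2$. Furthermore,

$$
\|\beta\|_S\le\eta\sqrt{\operatorname{rank}P_i},\qquad\|Y-\tilde Y\|_S\le\eta\|P_i\zeta\|_2 .
$$

Their sum $E_i$ therefore satisfies $\|E_i\|_{L^r}\le C\eta/\lambda_i$. In particular, $\|G_0\|_{L^r}\le C\eta\sqrt r$.

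For $i\ge1$, we have $\|\tilde B(P_i-P_{i-1})\|\le2\lambda_i\sqrt n$. As in (9), the gradient of $G_i$ with respect to $(P_i-P_{i-1})\zeta$ has norm at most $\eta+2\lambda_iE_i$. Apply conditionally the Gaussian inequality $\|G-\mathbb EG\|_{L^r}\le C\sqrt r\,\big\|\|\nabla G\|_2\big\|_{L^r}$ (Pisier, 1986). This gives $\|G_i-G_{i-1}\|_{L^r}\le C\eta\sqrt r$, and summing yields

$$
\|f(B)-f(\tilde B)\|_{L^r}\le C\log(2n)\sqrt r\,\eta .
$$

Each $f(B)$ has mean $n^{-1}\sum_j\mathbb E\varphi_j(\zeta_1)$ and is $\|B\|/\sqrt n$-Lipschitz in $\zeta$. Both assumptions of (T3) thus hold for the centered process with $D=C\log(2n)/\sqrt n$, and the theorem follows. ∎
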